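\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AVC}{\operatorname{AVC}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\val}{\operatorname{val}}

\title{The adversarial VC-dimension of polynomial classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evasion adversary perturbs the inputs of a classifier at test time, and the adversarial VC-dimension measures how much data is needed to estimate the resulting error uniformly over a hypothesis class. Cullina, Bhagoji and Mittal proved that for halfspaces and a norm-bounded adversary it equals the standard VC-dimension. In this paper, we determine its order for polynomial classifiers of every higher degree. Classifiers of degree $k$ on $\R^d$ have VC-dimension $D=\binom{d+k}{k}$. We show that for $k\ge2$, $d\ge5$ and an $\ell_p$-bounded adversary, with $p$ rational or infinite, their adversarial VC-dimension is $\Theta(Dd\log k)$, with constants independent of both $d$ and $k$. There is exactly one exception: for quadratic classifiers and the Euclidean norm it is $\Theta(D\log d)$. The lower bounds hold for every $p\in[1,\infty]$. The upper bounds improve the best previous estimate that we know of by a factor of at least $D$, and the lower bounds disprove a published extension of the halfspace bound to polynomials.
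\end{abstract}

\section{Introduction}

Classifiers that are accurate on natural data can often be fooled by small perturbations of their inputs. The usual response is to minimize the worst-case loss over such perturbations on the training set. To explain when this generalizes, Cullina, Bhagoji and Mittal \cite{CBM} introduced the adversarial VC-dimension. Their main theorem computes it for halfspaces in $\R^d$: if perturbations are bounded in any norm, it is $d+1$, just as without an adversary. They proposed richer families of classifiers as the next target.

Polynomial classifiers are the most direct extension. Without an adversary they need no new theory, since a polynomial of degree $k$ is a linear function of $D=\binom{d+k}{k}$ monomials. Awasthi, Dutta and Vijayaraghavan \cite{ADV} applied this reduction to the halfspace theorem and stated an adversarial generalization bound in terms of $D$ alone. However, the images of different balls under the monomial map are not translates of one set, so the halfspace theorem does not apply to them. The best proved upper bound that we know of follows from recent work of Filmus et al.\ \cite{FMNRS}, and is $O(D^2d\log k)$ for the Euclidean norm. We know of no earlier lower bound of larger order than $D$.

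In this paper, we close this gap. An $\ell_p$-bounded adversary multiplies the VC-dimension by a factor of order $d\log k$, unless $k=p=2$, where the factor is of order $\log d$. For example, quadratic classifiers have adversarial VC-dimension $\Theta(d^2\log d)$ for $\ell_2$, and $\Theta(d^3)$ for $\ell_1$, for $\ell_\infty$ and for every other rational $p$. The upper bound comes from the degree of the algebraic condition that a polynomial has minimum zero on a ball. For the lower bound, we store many bits in each coefficient and arrange for the adversary's optimization to decode them.

\medskip
\noindent\textbf{Contributions:} We extend the halfspace theorem of \cite{CBM}, for $\ell_p$ norms and up to constant factors, from degree one to all degrees (Theorem~\ref{thm:main}). Our bounds are uniform in the degree and the dimension, so they cover fixed degree, fixed dimension $d\ge5$, and all regimes in between. They determine the sample complexity of adversarial empirical risk minimization at constant accuracy (Corollary~\ref{cor:sample}). The upper bound uses classical algebraic tools, and most of the work is in the lower bounds.

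\section{Adversarial PAC-learning of polynomial classifiers}

In this section, we recall the setting of \cite{CBM} and restate the problem as one about balls. Table~\ref{tab:notation} lists the notation. The symbol $\gtrsim$ hides an absolute positive constant.

\begin{table}[h]
\centering
\begin{tabular}{c|c}
Symbol & Usage\\ \midrule
$\cP_{d,k}$ & Real polynomials of degree at most $k$ on $\R^d$\\
$D=D(d,k)=\binom{d+k}{k}$ & Dimension of $\cP_{d,k}$\\
$\cH_{d,k}=\{\sgn f:f\in\cP_{d,k}\}$ & Polynomial classifiers\\
$\B$ & Closed unit $\ell_p$ ball of the space at hand\\
$\|\cdot\|$, $e_j$, $\one$ & Euclidean norm, unit vectors, all-ones vector\\
$[n]$, $|a|$ & The set $\{0,\dots,n-1\}$, the sum of the entries of a vector $a$
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

The adversary may replace $x$ by any point of $x+\rho\B$, where $\rho>0$ and $1\le p\le\infty$. As in \cite{CBM}, a point on the decision boundary counts as misclassified. The adversarial loss of $\sgn f$ on $(x,c)\in\R^d\times\{-1,1\}$ is thus $1$ if $cf\le0$ somewhere on $x+\rho\B$, and $0$ otherwise. The adversarial risk is the expectation of this loss.

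\begin{definition}[Adversarial VC-dimension \cite{CBM}]
$\AVC_p(d,k)$ is the supremum of the numbers $n$ for which the adversarial losses of $\cH_{d,k}$ take all $2^n$ patterns on some $n$ labeled examples.
\end{definition}

Since $\cP_{d,k}$ is invariant under dilation, this number does not depend on $\rho$.

\begin{definition}[Shattering compact sets]
A continuous function \emph{hits} a compact set if it is nonpositive somewhere on the set. A family of functions \emph{shatters} $K_1,\dots,K_n$ if, for every subcollection, some member hits exactly the sets of that subcollection. Let $S_p(d,k)$ be the supremum of the number of $\ell_p$ balls of a common radius shattered by $\cP_{d,k}$.
\end{definition}

Subtracting a small positive constant from a function preserves its pattern on $K_1,\dots,K_n$ and makes all $n$ minima nonzero. We say that the pattern is then realized \emph{strictly}. For this reason, none of our bounds depends on the convention for $\sgn 0$.

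\begin{lemma}\label{lem:balls}
$S_p(d,k)\le\AVC_p(d,k)\le2S_p(d,k)$.
\end{lemma}
\begin{proof}
For the first inequality, label the centers of the balls by $1$. For the second, keep the examples of a shattered set that carry its more frequent label $c$, and replace each $f$ by $cf$.
\end{proof}

\section{Adversarial VC-dimension and sample complexity}

We now state the main result and its consequence for learning. Throughout, let
\[
\Lambda=\begin{cases}\log d& k=p=2,\\ d\log k&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Adversarial VC-dimension of polynomial classifiers]\label{thm:main}
Let $d\ge5$ and $k\ge2$. For every $p\in[1,\infty]$,
\[
\AVC_p(d,k)\ \gtrsim\ \binom{d+k}{k}\Lambda .
\]
If $p$ is rational or infinite, then also $\AVC_p(d,k)\le C_p\binom{d+k}{k}\Lambda$, where $C_p$ depends only on $p$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:balls} it suffices to bound $S_p(d,k)$. The upper bound is Proposition~\ref{prop:upper}. Proposition~\ref{prop:large} gives the lower bound when $k$ is at least an absolute constant $k_0$. Proposition~\ref{prop:small} gives it when $k<k_0$ and $d\ge24$. For the finitely many remaining pairs $(d,k)$, use $S_p(d,k)\ge1$.
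\end{proof}

\begin{corollary}[Sample complexity]\label{cor:sample}
Let $d\ge5$, $k\ge2$ and $0<\epsilon,\delta\le1/4$, and let $p$ be rational or infinite. Let $m(\delta,\epsilon)$ be the least sample size from which on, for every distribution, with probability at least $1-\delta$ every minimizer of the empirical adversarial risk over $\cH_{d,k}$ has excess adversarial risk at most $\epsilon$. Then
\[
\frac{D\Lambda}{\epsilon}\ \lesssim\ m(\delta,\epsilon)\ \le\ C'_p\,\frac{D\Lambda+\log(1/\delta)}{\epsilon^2}.
\]
\end{corollary}
\begin{proof}
For a binary class of VC-dimension $V$, $O((V+\log(1/\delta))/\epsilon^2)$ samples give uniform convergence to within $\epsilon/2$ \cite[Theorem 6.8]{SSBD}. Applying this to the loss class proves the upper bound.

For the lower bound, take $n=S_p(d,k)\ge2$ shattered examples with label $1$. Give one of them mass $1-4\epsilon$, and spread mass $4\epsilon$ evenly over the other $n-1$. By Markov's inequality, a sample of size at most $(n-1)/(16\epsilon)$ misses at least half of these with probability at least $1/2$. A classifier that errs exactly on the unseen examples then has empirical risk $0$ and risk at least $2\epsilon$, while the constant classifier $1$ has risk $0$.
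\end{proof}

The halfspace theorem holds for all norms, but no upper bound can do so for $k\ge2$. Nasz\'odi and Taschuk \cite[Corollary 5]{NT} found a convex body $K\subset\R^3$ that has, for each $n$, $n$ translates in which all $2^n$ membership patterns occur. The convex hull of $K\times\{1\}$ and $(-K)\times\{-1\}$ is the unit ball of a norm on $\R^4$ with the same property. The quadratics $y\mapsto\|y-z\|^2$ therefore shatter arbitrarily many of its translates.

\section{An upper bound for polynomial classifiers}

In this section, we show that the loss on an example can change only when the coefficients of $f$ cross a hypersurface of controlled degree. We then count cells, following the method of Goldberg and Jerrum \cite{GJ}. The description of such boundaries by discriminants is classical; see Nie \cite{Nie}.

We use three facts about complex affine varieties \cite{Heintz}. The degrees of the irreducible components of a variety defined by $j$ equations of degree at most $\Delta$ sum to at most $\Delta^j$. The closure of a linear projection of an irreducible variety has no larger degree than the variety. A proper irreducible subvariety of degree $\Delta$ lies in a hypersurface of degree at most $\Delta$.

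\begin{lemma}\label{lem:disc}
Let $k\ge2$, and let $p$ be rational or infinite. There is a nonzero real polynomial $\Psi$ on $\cP_{d,k}\cong\R^D$, of degree $k^{O_p(d)}$, that vanishes at every $f$ with $\min_{\B}f=0$. If $k=p=2$, its degree can be taken to be $(d+1)^2$.
\end{lemma}
\begin{proof}
If $p=a/b$ with positive integers $a,b$, consider the single equation $G_1=\sum_{j=0}^ds_j^{2a}-1=0$ and the $2^d$ maps $\phi(s)=(\pm s_1^{2b},\dots,\pm s_d^{2b})$. If $p=\infty$, consider the $d$ equations $G_j=s_j^2+s_{d+j}^2-1=0$ and the map $\phi(s)=(s_1,\dots,s_d)$. In both cases the gradients of the $G_j$ are independent on their real zero set, and $\B$ is the union of the images of that set. So if $\min_{\B}f=0$, then for some $\phi$ the Lagrange system
\[
G_j(s)=0\ \text{ for all }j,\qquad \nabla(f\circ\phi)(s)=\sum_j\lambda_j\nabla G_j(s),\qquad f(\phi(s))=0
\]
has a solution. These are at most $3d+1$ equations of degree $O_p(k)$ in $(f,s,\lambda)$. Let $Y\subset\mathbb C^D$ be the projection of their complex solution set to $f$.

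We claim that $Y$ is not Zariski dense. Fix a complex $f$ and omit the last equation. On the resulting variety, the differential of $f\circ\phi$ equals $\sum_j\lambda_j\,dG_j$, which restricts to zero. Hence $f\circ\phi$ is constant on each irreducible component. This variety is unchanged when a constant is subtracted from $f$, so $f-c\in Y$ for only finitely many constants $c$. Thus $Y$ contains no nonempty Zariski open set. As $Y$ is constructible, the claim follows.

By the three facts, $Y$ lies in a hypersurface of degree $O_p(k)^{3d+1}$. Multiply the equations of these hypersurfaces over all $\phi$, and let $\Psi$ be a nonzero real or imaginary part of the product.

Now let $k=p=2$. Write $f(y)=\hat y^TF\hat y$ with $\hat y=(y,1)$ and $F$ symmetric, and let $G=\operatorname{diag}(1,\dots,1,-1)$. Suppose the minimum $0$ is attained at $y$. If $y$ is interior, then $F\hat y=0$. Otherwise $\hat y^TG\hat y=0$, and the first $d$ entries of $(F-\lambda G)\hat y$ vanish for some $\lambda$. So does the last entry, because $\hat y^T(F-\lambda G)\hat y=0$. The adjugate of $F-\lambda G$ is then a multiple, possibly zero, of $\hat y\hat y^T$. By Jacobi's formula, $\lambda$ is a multiple root of $\det(F-\lambda G)$. The discriminant of this polynomial in $\lambda$ has degree $d(d+1)$ in $F$ and is nonzero for a generic diagonal $F$. Let $\Psi$ be its product with $\det F$.
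\end{proof}

\begin{proposition}\label{prop:upper}
For $d,k\ge2$ and $p$ rational or infinite, $S_p(d,k)=O_p(D\Lambda)$.
\end{proposition}
\begin{proof}
Suppose $n\ge D$ balls $x_i+\B$ are shattered. Let $\Psi_i(f)=\Psi(f(x_i+\cdot))$, a nonzero polynomial of degree $\Delta=\deg\Psi$. Warren's theorem \cite{Warren} states that the zero sets of $n\ge D\ge2$ real polynomials of degree at most $\Delta$ cut $\R^D$ into at most $(4e\Delta n/D)^D$ open connected components. On each component, the minimum of $f$ over $x_i+\B$ is continuous and nonzero, so the pattern is constant. Each pattern is realized strictly, hence on an open set, hence on some component. Therefore $2^n\le(4e\Delta n/D)^D$, which gives $n=O(D\log(2\Delta))$.
\end{proof}

\section{Adversarial VC-dimension is larger at every fixed degree}

In this section, we prove the lower bound with a constant that depends on $k$. We begin with tools that are also used in Section~\ref{sec:large}.

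\subsection{Penalties and frozen variables}

Every function on $\{a\in\N^n:|a|\le j\}$ is the restriction of a polynomial of degree at most $j$, because the polynomials $\prod_i\binom{y_i}{a_i}$ have a triangular evaluation matrix on that set. We refer to this as \emph{interpolation}. Also, a coordinate projection of an $\ell_p$ ball is an $\ell_p$ ball of the same radius, so a construction may ignore some of the coordinates.

\begin{lemma}[Penalties]\label{lem:penalty}
Let $g$ and $Q\ge0$ be continuous on a compact set $K$. For all large $M$, $g+MQ$ hits $K$ if and only if $g$ hits $K\cap\{Q=0\}$.
\end{lemma}
\begin{proof}
The ``if'' direction is clear. If $g$ does not hit $K\cap\{Q=0\}$, then $Q$ is bounded away from zero on the compact set $K\cap\{g\le0\}$.
\end{proof}

The next lemma splits each coordinate into an integer part $u_j$, which the adversary cannot change, and a part $y_j$, which it can. We call $u$ \emph{frozen}.

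\begin{lemma}[Frozen variables]\label{lem:freeze}
Let $T_1,\dots,T_d$ be positive integers. Give $u_j$ weight $1$ and $y_j$ weight $2T_j-1$. Suppose that polynomials $\Phi(u,y)$ of weighted degree at most $k$ shatter $n$ sets of the form $\{u\}\times(x+\rho\B)$, with $u\in\prod_j[T_j]$ and a common $\rho$. Then $S_p(d,k)\ge n$.
\end{lemma}
\begin{proof}
Hermite interpolation gives $h_j$ of degree at most $2T_j-1$ with $h_j=0$ and $h_j'=1$ on $[T_j]$. The polynomial
\[
f_L(y)=\Phi\bigl(y/L,\ (Lh_j(y_j/L))_{j=1}^d\bigr)
\]
has degree at most $k$. As $L\to\infty$, $f_L(Lu+y)\to\Phi(u,y)$ uniformly for $u\in\prod_j[T_j]$ and bounded $y$. Choose one $\Phi$ for each pattern, realizing it strictly. For large $L$, the resulting $f_L$ shatter the balls $Lu+x+\rho\B$.
\end{proof}

\begin{lemma}[Boxes]\label{lem:box}
Let $p\in\{1,\infty\}$, and let $K=\prod_{j=1}^n[a_j,b_j]$. For all large $\rho$ there is $x\in\R^{2n+1}$ with $K=\{z:(z,z,0)\in x+\rho\B\}$.
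\end{lemma}
\begin{proof}
For $p=\infty$ take $x=(a+\rho\one,b-\rho\one,0)$. For $p=1$ take $x=(a,b,\rho-\|b-a\|_1)$, and note that $\|z-a\|_1+\|z-b\|_1\le\|b-a\|_1$ exactly when $z\in K$.
\end{proof}

\subsection{Encoding bits in the adversary's budget}

For $1<p<\infty$, we first find one polynomial for which a radius and a threshold select any of many patterns.

\begin{definition}
A polynomial $F$ \emph{stores $m$ bits} if there are points $x_1,\dots,x_m$ and, for each $\sigma\in\{-1,1\}^m$, numbers $r_\sigma>0$ and $c_\sigma$ such that $F-c_\sigma$ hits $x_i+r_\sigma\B$ exactly when $\sigma_i=-1$.
\end{definition}

\begin{lemma}\label{lem:gradient}
Let $F_0$ be a polynomial and $E$ an affine subspace. Suppose that for each $\sigma\in\{-1,1\}^m$ there is $r_\sigma>0$ such that $F_0$ has a unique minimizer $z_\sigma$ on $E\cap r_\sigma\B$. Suppose also that there are vectors $v_1,\dots,v_m$ parallel to $E$ with $\sigma_i\nabla F_0(z_\sigma)\cdot v_i>0$ for all $i$ and $\sigma$. Then a polynomial of degree at most $\max\{2,\deg F_0\}$ stores $m$ bits.
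\end{lemma}
\begin{proof}
Let $c_\sigma=F_0(z_\sigma)$, and let $x_i=\eta v_i$ for a small $\eta>0$. Then $E\cap(x_i+r_\sigma\B)=\eta v_i+(E\cap r_\sigma\B)$. If $\sigma_i=-1$, then $F_0(z_\sigma+\eta v_i)<c_\sigma$. If $\sigma_i=1$, then $F_0(z+\eta v_i)>F_0(z)\ge c_\sigma$ for all $z\in E\cap r_\sigma\B$ in a fixed neighborhood of $z_\sigma$. On the rest of $E\cap r_\sigma\B$, $F_0-c_\sigma$ is bounded below by a positive number, so again $F_0(z+\eta v_i)>c_\sigma$ for small $\eta$. Now apply Lemma~\ref{lem:penalty}, with $Q$ the squared Euclidean distance to $E$.
\end{proof}

\begin{lemma}\label{lem:store}
Let $1<p<\infty$ and $m\ge1$. Then $m$ bits are stored by
\begin{enumerate}
\item[(a)] a quadratic on $\R^{2m+2}$, if $p\ne2$;
\item[(b)] a cubic on $\R^{m+1}$, if $p=2$;
\item[(c)] a quadratic on $\R^{2^m}$, if $p=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we verify the hypotheses of Lemma~\ref{lem:gradient}.

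(a) We parametrize $E$ by $z=(z_0,\dots,z_m)$. For $p>2$ let $E=\R^{m+1}$ and $\psi(t)=t^{p/2}$. For $p<2$ let $E=\{(\one+z,\one-z)\}$ and $\psi(t)=|1+\sqrt t|^p+|1-\sqrt t|^p$. In both cases the $p$-th power of the norm on $E$ is $\sum_i\psi(z_i^2)$, and $\psi$ is strictly increasing on $[0,\infty)$. It is strictly convex on $[0,1)$. For $p<2$ this holds because $\psi(t)=2\sum_j\binom{p}{2j}t^j$ there, and all the coefficients are positive.

The form $\ell(z)=z_0+\sum_{i=1}^m2^{-i-1}z_i$ is injective on $\{-1,1\}^{m+1}$. For a small $\tau>0$, let
\[
F_0=(\ell(z)-\tau)^2-\|z\|^2,
\]
extended off $E$ as any quadratic. Extend $\sigma$ by $\sigma_0=1$, and put $\theta=\tau/\ell(\sigma)\in(0,2\tau)$ and $r_\sigma^p=(m+1)\psi(\theta^2)$. On $E\cap r_\sigma\B$ we have $\psi(z_i^2)-\psi(0)\le(m+1)(\psi(4\tau^2)-\psi(0))$, so all $z_i^2<1$ if $\tau$ is small. Jensen's inequality then gives $\|z\|^2\le(m+1)\theta^2$, with equality only on $\theta\{-1,1\}^{m+1}$. Among these points, only $\theta\sigma$ satisfies $\ell(z)=\tau$. So it is the unique minimizer. The gradient in $z$ there is $-2\theta\sigma$, and we let $v_i$ be the direction in which $z_i$ decreases.

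(b) Let $E=\R^{m+1}$. Define $a_1=10^{-4}$, $b_1=1/200$, $a_{i+1}=a_i^2/56$, $b_{i+1}=5a_i^2/8$ and
\[
F_0(y)=-y_0-\sum_{i=1}^my_i(y_{i-1}^2-b_i).
\]
On $\B$, the absolute row sums of the Hessian of $F_0$ are at most $6$. So for $\mu\in[10,20]$ the function $F_0+\frac\mu2\|y\|^2$ is $4$-strongly convex on $\B$. Its minimizer $y(\mu)$ on $\B$ is unique and continuous in $\mu$, and $\|y(\mu)\|\le\|\nabla F_0(0)\|/4<1/2$. Hence $\nabla F_0(y(\mu))=-\mu y(\mu)$, and $y(\mu)$ is the unique minimizer of $F_0$ on $\|y(\mu)\|\B$. With $y_{m+1}=0$, the gradient equation reads
\[
(\mu-2y_1)y_0=1,\qquad(\mu-2y_{i+1})y_i=y_{i-1}^2-b_i\quad(1\le i\le m).
\]
Each factor in parentheses lies in $[\mu-1,\mu+1]\subset[9,21]$. Thus $y_0(10)\ge1/11$ and $0<y_0(20)\le1/19$, which give $y_1(10)\ge a_1$ and $y_1(20)\le-a_1$.

Fix $\sigma$. Suppose that on some interval of values of $\mu$, the coordinate $y_i$ takes both of the values $\pm a_i$. There is a closed subinterval on which $\sigma_iy_i$ has range exactly $[a_i/2,a_i]$. If $i<m$, then $y_i^2-b_{i+1}$ takes both values $\pm3a_i^2/8$ on this subinterval, so $y_{i+1}$ takes both values $\pm a_{i+1}$. By induction there is a $\mu$ with $\sigma_iy_i(\mu)>0$ for $1\le i\le m$. Take $z_\sigma=y(\mu)$, $r_\sigma=\|z_\sigma\|$ and $v_i=-e_i$.

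(c) Let $n=2^m$, $E=\R^n$ and $F_0(y)=\sum_{j=1}^n(jy_j^2/2-y_j)$. The minimizer of $F_0+\frac\mu2\|y\|^2$ is $y(\mu)=(1/(j+\mu))_j$. As in (b), it uniquely minimizes $F_0$ on $\|y(\mu)\|\B$, with gradient $-\mu y(\mu)$. The vectors $y(1),\dots,y(n)$ form a Cauchy matrix and are therefore independent. Index them by $\sigma$, and solve $\nabla F_0(z_\sigma)\cdot v_i=\sigma_i$ for $v_i$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:small}
For each $k\ge2$ there is $c_k>0$ such that $S_p(d,k)\ge c_kD\Lambda$ for all $d\ge24$ and $p\in[1,\infty]$.
\end{proposition}
\begin{proof}
Let $s=\lfloor d/6\rfloor\ge4$ and $U=\{u\in\N^s:|u|\le k-1\}$. We shatter a family indexed by triples $(u,b,i)$ with $u\in U$, $1\le b\le s$ and $1\le i\le m$. Here $m\gtrsim\log d$ if $k=p=2$, and $m\gtrsim d$ otherwise. This suffices, since $U$ has at least $s^{k-1}/(k-1)!$ elements and $D\le(d+1)^k$. When we apply Lemma~\ref{lem:freeze}, each coordinate will be used either only through its frozen part, with $T_j=k$, or only through its other part, with $T_j=1$. So every variable that occurs has weight $1$.

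First let $p\in\{1,\infty\}$ and $m=s$. For $(b,i)$, consider the box
\[
K_{b,i}=\{(z,y)\in[0,1]^s\times[-1,1]^s:\ z_i=1,\ y_b=0\}.
\]
A pattern is a choice of vectors $\sigma(u,b)\in\{0,1\}^s$. Put $t(z)=\sum_{j=1}^s2^{-j}z_j$ and $\zeta_b(u)=t(\sigma(u,b))$. For $u\in U$ let
\[
g(u,z,y)=\sum_jz_j(1-z_j)+\|y+t(z)\one-\zeta(u)\|^2 .
\]
Expand the square, and interpolate $\zeta(u)$ and $\|\zeta(u)\|^2$ separately. This extends $g$ to a polynomial of degree at most $k$. On $\{u\}\times K_{b,i}$ it is nonnegative. At a zero, $z$ is Boolean and $t(z)=\zeta_b(u)$, so $z=\sigma(u,b)$ and $\sigma_i(u,b)=1$. Conversely, if $\sigma_i(u,b)=1$, then $z=\sigma(u,b)$ and $y=\zeta(u)-t(z)\one$ give a zero in the box. So the sets $\{u\}\times K_{b,i}$ are shattered. By Lemma~\ref{lem:box}, the boxes are sections of equal balls in $\R^{4s+1}$ by one subspace. Apply Lemma~\ref{lem:penalty} with the squared distance to this subspace, and then Lemma~\ref{lem:freeze}. We have used $5s+1\le d$ coordinates.

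Now let $1<p<\infty$. By Lemma~\ref{lem:store}, some $F\in\cP_{s,k}$ stores $m$ bits, where $m=\lfloor\log_2s\rfloor$ if $k=p=2$, and $m=\lfloor s/2\rfloor-1$ otherwise. Let $\rho^p=s2^{-p}$. The map
\[
\R^s\to\R^s,\qquad\zeta\mapsto\bigl(\rho^p-\|\zeta-e_b\|_p^p\bigr)_{b=1}^s
\]
vanishes at $\frac12\one$. Its Jacobian there is $-p2^{1-p}(\one\one^T-2I)$, which is invertible as $s\neq2$. So its image contains a neighborhood of $0$. After a dilation of $F$ and the points $x_i$, all the radii $r_\sigma$ are as small as we like. Hence, for every choice of vectors $\sigma(u,b)\in\{-1,1\}^m$, there are vectors $\zeta(u)$ with
\[
\rho^p-\|\zeta(u)-e_b\|_p^p=r_{\sigma(u,b)}^p\qquad\text{for all }u\text{ and }b .
\]
Use frozen variables $u,w\in\N^s$ and perturbable variables $z,y\in\R^s$. For $u\in U$ let
\[
\Phi=F(z)-\sum_bc_{\sigma(u,b)}w_b+M\|y-\zeta(u)\|^2 .
\]
As before, interpolation extends $\Phi$ to a polynomial of degree at most $k$. To $(u,b,i)$ assign the frozen vector $(u,e_b)$ and the ball of radius $\rho$ about $(x_i,e_b)$. The section of this ball by $y=\zeta(u)$ is $x_i+r_{\sigma(u,b)}\B$. By Lemma~\ref{lem:penalty}, for large $M$ it is hit exactly when $\sigma_i(u,b)=-1$. Lemma~\ref{lem:freeze} completes the proof.
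\end{proof}

\section{A lower bound that is uniform in the degree}\label{sec:large}

The previous construction interpolates in only a fraction of the coordinates, which can lose a factor exponential in $k$. It also misses the factor $\log k$. In this section, we remove the first loss by using both parts of the coordinates in Lemma~\ref{lem:freeze}. We remove the second with the following variant of a construction of Pach and Tardos \cite{PT}.

For a binary string $\beta$ of length at most $m$, let $\langle\beta\rangle\subset\{0,1\}^m$ be the set of its extensions. A \emph{rectangle} is a set $\langle\alpha0\rangle\times\langle\beta1\rangle$, where $\alpha$ has length $m-l$ and $\beta$ has length $l-1$ for some $1\le l\le m$. There are $m2^{m-1}$ rectangles.

\begin{lemma}\label{lem:rect}
For every set of rectangles there is a map $\phi:\{0,1\}^m\to\{0,1\}^m$ whose graph meets exactly those rectangles.
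\end{lemma}
\begin{proof}
Let $\chi(\alpha,\beta)$ be the indicator of the given set. For $l=1,\dots,m$ define
\[
\phi_l(x)=x_{m-l+1}\oplus\chi\bigl(x_1\cdots x_{m-l},\ \phi_1(x)\cdots\phi_{l-1}(x)\bigr).
\]
When $x_1,\dots,x_{m-l}$ are fixed, the map from the last $l$ bits of $x$ to $(\phi_1,\dots,\phi_l)$ is a bijection: the formula recovers $x_{m-l+1}$, and induction on $l$ recovers the rest. So exactly one $x\in\langle\alpha0\rangle$ has $\phi(x)\in\langle\beta\rangle$, and for this $x$ we have $\phi_l(x)=\chi(\alpha,\beta)$.
\end{proof}

\subsection{Coordinates and slots}

Let $d\ge5$, and let $k\ge k_0$ for a large absolute constant $k_0$. Put
\[
s=\lceil d/k\rceil,\quad T_0=\lceil k/(4d)\rceil,\quad\nu=2s+2,\quad n=d-\nu,\quad\kappa=k-1-(\nu+2)(T_0-1).
\]
We name the $d$ perturbable variables $y$ of Lemma~\ref{lem:freeze} in one of two ways.

\smallskip
\noindent\textbf{Case I: $k\ge d^2$.} Here $s=1$ and $\nu=4$. Let $r=1$, $h=n$ and $T=\lfloor k/2\rfloor$. The variables are $a\in\R^h$, with $T_j=1$, and $A,A',\pi_1,\pi_1'\in\R$, with $T_j=T_0$. We use the abbreviations $w_0=1$ and $v_0=\pi_1$.

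\smallskip
\noindent\textbf{Case II: $k<d^2$.} Let $r=\lfloor n/4\rfloor$, $h=n-2r$ and $T=\lceil k/\sqrt{\min\{d,k\}}\rceil$. The variables are $a\in\R^h$, with $T_j=1$; $A,A'\in\R$ and $w,v\in\R^{[s]}$, with $T_j=T_0$; and $\pi,\pi'\in\R^r$, with $T_j=T$.

\smallskip
In both cases, a frozen vector has the form $u=(u',u'')\in[T_0]^\nu\times[T]^{n-h}$. A \emph{slot} of $u$ is a pair $(a,b)\in[T]^h\times[s]$ with $|u''|+|a|\le\kappa$. Order $[T]^h\times[s]$ by the injective integer function
\[
A(a,b)=sT^h|a|+s\sum_{j=1}^hT^{j-1}a_j+b .
\]
This order compares $|a|$ first, so the slots of each $u$ form an initial segment. Given $q=2^m$, cut this segment into consecutive \emph{blocks} of $q$ slots, and discard the last piece if it is incomplete. A slot in a block is \emph{used}. The following count is carried out in Appendix~\ref{app}.

\begin{lemma}\label{lem:count}
If $k_0$ is large enough, there is $q=2^m\ge2$ with the following properties.
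\begin{enumerate}
\item[(i)] The number of used slots, summed over all $u$, is $\gtrsim D$.
\item[(ii)] $rm\gtrsim d\log k$.
\item[(iii)] $2T\le k$ and $8T_0\le k$. In Case II, also $T_0\le T$ and $4qT\le k$.
\end{enumerate}
\end{lemma}

\subsection{The shattered family}

\begin{proposition}\label{prop:large}
For $d\ge5$, $k\ge k_0$ and $p\in[1,\infty]$, we have $S_p(d,k)\gtrsim Dd\log k$.
\end{proposition}
\begin{proof}
A \emph{test} consists of a frozen vector $u$, a block of $u$, an index $1\le i\le r$ and a rectangle. There are $rm/2$ tests per used slot, so by Lemma~\ref{lem:count} their number is $\gtrsim Dd\log k$. We will attach a set $\{u\}\times(x+\rho\B)$ to each test and shatter these sets. A penalty confines the adversary to a variety $Z$. On $Z$, the classifier has one error for each used slot, and the balls detect the positions of these errors.

\emph{The variety.} Let $A_{\max}$ be the largest value of $A(a,b)$, and fix $0<\gamma<1/(16(A_{\max}+1)^2)$. For a binary string $\beta$ put $\val(\beta)=\sum_j\beta_j\gamma^j$, and let $\Theta=\val(\{0,1\}^m)\subset[0,1]$. If $\beta$ has length $l$ and $x\in\{0,1\}^m$, then
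\begin{equation}\label{eq:gap}
\begin{aligned}
|\val(x)-\val(\beta)|&\le2\gamma^{l+1}&&\text{if }x\in\langle\beta\rangle,\\
|\val(x)-\val(\beta)|&\ge\gamma^l/2&&\text{if }x\notin\langle\beta\rangle.
\end{aligned}
\end{equation}
Let $t(\pi)$ be a linear form that is injective on $\Theta^r$, with $t=\pi_1$ in Case I. Let $\omega(x)=x$ if $p\in\{1,\infty\}$, and $\omega(x)=x^2$ otherwise. Define $Z\subset\R^d$ by the equations
\[
\prod_{c\in[T]}(a_j-c)=0,\quad A=sT^h|a|+s\sum_jT^{j-1}a_j+\sum_{b\in[s]}bw_b,\quad A'=\omega(A),\quad\pi_i'=\omega(\pi_i),
\]
and, in Case II only, by the further equations
\[
w_b^2=w_b,\qquad\sum_bw_b=1,\qquad v_b=t(\pi)w_b,\qquad\prod_{\theta\in\Theta}(\pi_i-\theta)=0 .
\]
By Lemma~\ref{lem:count}(iii), each equation has weighted degree at most $k/2$. So $Z$ is the zero set of a sum of squares $Q$ of weighted degree at most $k$. Every point of $Z$ lies over a pair $(a,b)\in[T]^h\times[s]$, in the sense that $w=e_b$, $v=t(\pi)e_b$ and $A=A(a,b)$. The points over one pair are parametrized by $\pi_1\in\R$ in Case I, and by $\pi\in\Theta^r$ in Case II.

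\emph{The classifiers.} Fix a pattern, that is, a set of tests. Identify each block, in order, with $\{0,1\}^m$ in lexicographic order. For each block and each $i$, Lemma~\ref{lem:rect} gives a map $\phi^{(i)}$ whose graph meets exactly the rectangles selected by the pattern. To the used slot $(a,b)$ of $u$ at position $x$ of its block, assign
\[
\pi^*(u,a,b)=\bigl(\val\phi^{(1)}(x),\dots,\val\phi^{(r)}(x)\bigr).
\]
Every slot satisfies $|u|+|a|\le\kappa+\nu(T_0-1)=k-(2T_0-1)$. So there are polynomials $\zeta_b(u,a)$ and $c_b(u,a)$ of at most this degree that equal $t(\pi^*)$ and $t(\pi^*)^2$, respectively, at all used slots. Then
\[
g(u,y)=t(\pi)^2+\sum_{b\in[s]}\bigl(c_b(u,a)w_b-2\zeta_b(u,a)v_b\bigr)
\]
has weighted degree at most $k$. On the part of $Z$ over a used slot of $u$, it equals $(t(\pi)-t(\pi^*))^2$. So it is nonpositive there only at $\pi=\pi^*$.

For each $u$, let $N_u$ be the union over all patterns of the sets $\{y\in Z:g(u,y)\le0\}$. This set is compact. Indeed, $Z$ is finite in Case II, and in Case I the restriction of $g(u,\cdot)$ to the curve over each pair is a monic quadratic in $\pi_1$.

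\emph{The balls.} Fix a test, with rectangle $I\times\langle\beta\rangle$, where $\beta$ has length $l$. The positions $I$ are consecutive in the block. So the corresponding slots are exactly the pairs with $A(a,b)\in[A_1,A_2]$, for some integers $0\le A_1\le A_2\le A_{\max}$. Only finitely many points of $N_u$ have $A\in[A_1,A_2]$, and all of these have $\pi\in\Theta^r$. Let $N^+$ consist of those among them with $\pi_i\in\val\langle\beta\rangle$, and let $N^-=N_u\setminus N^+$. Since $A$ is an integer on $Z$, the set $N^-$ is compact.

Let $P_\eta$ be the linear map that fixes the coordinates $A,\pi,A',\pi'$ and multiplies all the others by $\eta$. We claim that there is a closed ball that contains $P_0N^+$ in its interior and is disjoint from $P_0N^-$, with one radius for all tests.

If $p\in\{1,\infty\}$, consider the box in the coordinates $(A,\pi)$ given by
\[
A\in[A_1,A_2],\qquad|\pi_i-\val\beta|\le2\gamma^{l+1},\qquad\pi_j\in[0,1]\quad(j\ne i).
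\]
By \eqref{eq:gap}, it selects exactly $N^+$ from $N_u$. We have $(A',\pi')=(A,\pi)$ on $Z$, and $P_0$ sets at least $h\ge1$ coordinates to zero. So Lemma~\ref{lem:box} gives balls of a common radius that contain $P_0N^+$ and miss $P_0N^-$. A slight increase of the radius proves the claim.

If $1<p<\infty$, then $A'=A^2$ and $\pi_i'=\pi_i^2$ on $Z$. So there is a nonconstant affine function $H$ of $(A,\pi,A',\pi')$ that agrees on $Z$ with
\[
(A-A_1+\tfrac12)(A-A_2-\tfrac12)+\gamma^{-2l-1}(\pi_i-\val\beta)^2 .
\]
The first term is positive at integers outside $[A_1,A_2]$, and lies in $[-(A_{\max}+1)^2,-1/4]$ at integers inside. By \eqref{eq:gap}, the second term is at most $4\gamma$ on $\val\langle\beta\rangle$ and at least $1/(4\gamma)$ on the rest of $\Theta$. Hence $H<0$ on $N^+$ and $H>0$ on $N^-$. Consider the $\ell_p$ balls in $\{H\le0\}$ that touch $\{H=0\}$ at one fixed point. They increase with the radius, and since $\B$ has a $C^1$ boundary, their interiors exhaust $\{H<0\}$. So every large radius works, and the claim follows.

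By compactness, for some $\eta>0$ the ball of every test contains $P_\eta N^+$ and misses $P_\eta N^-$. Substitute $P_\eta^{-1}y$ for $y$ in $g$ and $Q$, which does not change weighted degrees. By Lemma~\ref{lem:penalty}, for large $M$ the polynomial $g+MQ$ hits the set attached to a test exactly when some slot with position in $I$ has $\pi^*_i\in\val\langle\beta\rangle$. This says that the graph of $\phi^{(i)}$ meets the rectangle, that is, that the test belongs to the pattern. So all the tests are shattered, and Lemma~\ref{lem:freeze} applies.
\end{proof}

\section{Related work and Concluding Remarks}

We have determined the order of the adversarial VC-dimension of polynomial classifiers. We now place this among earlier results and describe what is left open.

\subsection{Related Work}

\noindent\textbf{Halfspaces:} Sundaram et al.\ \cite{SVXY} extend the theorem of \cite{CBM} to strategic classification. They also show that the dimension can be infinite when the perturbation set varies with the example, which is the situation created by the monomial map.

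\smallskip
\noindent\textbf{Nonlinear classifiers:} Trachtenberg and Rosenfeld \cite{TR} study strategic versions of polytopes and other nonlinear classes. Filmus et al.\ \cite[Main Theorem 3]{FMNRS} treat general semialgebraic classes and neighborhoods by quantifier elimination. For $\cH_{d,k}$ their bound gives $O(D^2d\log k)$ for $\ell_2$ and $O(D^2d\log(dk))$ for $\ell_\infty$. Their theorem applies far more widely than ours, which is tight for this class.

\smallskip
\noindent\textbf{Linearization:} Lemma 3.3 in the arXiv version of \cite{ADV} asserts that, for $\ell_\infty$ and constant confidence, the adversarial risks of $\cH_{d,k}$ converge uniformly at the rate $O(\sqrt{D\log n/n})$ in the sample size $n$. Fix $k\ge2$ and let $d\to\infty$. The proof of Corollary~\ref{cor:sample} with $\epsilon=1/4$ exhibits a deviation of $1/2$ at a sample size of order $Dd$, where that rate tends to zero. So the lemma is false as stated. By Theorem~\ref{thm:main}, it holds with $O(Dd\log k)$ in place of $D$, so polynomial sample complexity is not affected.

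\smallskip
\noindent\textbf{Improper learners:} Montasser, Hanneke and Srebro \cite{MHS} showed that every VC class is robustly learnable by an improper rule. Montasser \cite{Mon} and Hanneke and Shaeiri \cite{HS} recently obtained sample complexity linear in the VC-dimension. In particular, $O((D+\log(1/\delta))/\epsilon^2)$ samples suffice for $\cH_{d,k}$ \cite{HS}. Our lower bounds concern uniform convergence and empirical risk minimization with arbitrary tie-breaking. They are not lower bounds for all learners.

\smallskip
\noindent\textbf{Lower bound techniques:} Encoding a pattern in the position of an isolated error goes back to \cite{CBM,MHS}. Storing many bits in one parameter is familiar from neural networks \cite{BMM}. Cs\'ikos, Mustafa and Kupavskii \cite{CMK} used constructions related to \cite{PT} to gain a logarithmic factor for unions of halfspaces. The path of minimizers in Lemma~\ref{lem:store}(b) is in the spirit of the exponentially long regularization paths of Mairal and Yu \cite{MY}.

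\subsection{Concluding remarks}

Two cases are not settled by Theorem~\ref{thm:main}. For irrational $p$, the dimension is finite \cite{FMNRS} and our lower bound holds, but we have no matching upper bound. For $d\in\{2,3,4\}$, Proposition~\ref{prop:upper} gives $O_p(k^d\log k)$, and we have not shown that the logarithm is needed. Finally, our constructions use coefficients of very different magnitudes. It would be interesting to know how much of the factor $\Lambda$ survives when the classifier must have a margin.

{\small
\begin{thebibliography}{99}
\bibitem{ADV} P.~Awasthi, A.~Dutta and A.~Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. In \emph{NeurIPS}, 2019. arXiv:1911.04681.
\bibitem{BMM} P.~L. Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.
\bibitem{CMK} M.~Csik\'os, N.~H. Mustafa and A.~Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{JMLR}, 20, 2019.
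\bibitem{CBM} D.~Cullina, A.~N. Bhagoji and P.~Mittal. PAC-learning in the presence of evasion adversaries. arXiv:1806.01471, 2018.
\bibitem{FMNRS} Y.~Filmus, S.~Moran, E.~Nesterova, N.~Rosenfeld and A.~Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426, 2026.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{HS} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{Heintz} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science}, 24, 1983.
\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{ICML}, 2012.
\bibitem{Mon} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
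\bibitem{MHS} O.~Montasser, S.~Hanneke and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.
\bibitem{NT} M.~Nasz\'odi and S.~Taschuk. On the transversal number and VC-dimension of families of positive homothets of a convex body. \emph{Discrete Mathematics}, 310, 2010. arXiv:0907.5223.
\bibitem{Nie} J.~Nie. Discriminants and nonnegative polynomials. \emph{Journal of Symbolic Computation}, 47, 2012.
\bibitem{PT} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{Journal of the AMS}, 26, 2013.
\bibitem{SSBD} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{SVXY} R.~Sundaram, A.~Vullikanti, H.~Xu and F.~Yao. PAC-learning for strategic classification. In \emph{ICML}, 2021. arXiv:2012.03310.
\bibitem{TR} B.~Trachtenberg and N.~Rosenfeld. Strategic classification with non-linear classifiers. arXiv:2505.23443, 2025.
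\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.
\end{thebibliography}}

\appendix
\section{Counting the used slots}\label{app}

In this section, we prove Lemma~\ref{lem:count}. All estimates assume that $k_0$ is large enough.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If $k\le d$, then $T_0=1$, $\kappa=k-1$ and $\nu\le6d/k$. If $k>d$, then $\nu=4$ and $k-\kappa\le1+3k/(2d)$. Since $d\ge5$, both cases give $n\ge d/5$ and $\kappa\ge k/2$. Therefore
\[
\frac{D(d,k)}{D(n,\kappa)}=\prod_{j=n+1}^d\Bigl(1+\frac kj\Bigr)\prod_{j=\kappa+1}^k\Bigl(1+\frac nj\Bigr)\le\Bigl(1+\frac{5k}d\Bigr)^{\nu}\Bigl(1+\frac{2d}k\Bigr)^{k-\kappa}.
\]
The right side is at most $e^{30}\cdot3s$ if $k\le d$, and at most $(21T_0)^4e^5$ if $k>d$. Hence
\begin{equation}\label{eq:volume}
sT_0^\nu D(n,\kappa)\gtrsim D .
\end{equation}
Let $\alpha=(u'',a)$ be uniform on the $D(n,\kappa)$ points of $\{\alpha\in\N^n:|\alpha|\le\kappa\}$. In both Case I and Case II we have $T\le k/2\le\kappa$, and
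\begin{equation}\label{eq:tail}
\Pr[\alpha_j\ge T]=\frac{D(n,\kappa-T)}{D(n,\kappa)}=\prod_{i=1}^n\Bigl(1-\frac T{\kappa+i}\Bigr)=\prod_{i=0}^{T-1}\frac{\kappa-i}{\kappa+n-i}.
\end{equation}

\emph{Case I.} Here $T/(\kappa+n)\ge\lfloor k/2\rfloor/(k+\sqrt k)\ge2/5$. By the first product in \eqref{eq:tail}, the probability that some $\alpha_j\ge T$ is at most $n(3/5)^n<3/4$. So each of the $T_0^\nu$ frozen vectors has at least $D(n,\kappa)/4$ slots. Let $q$ be the largest power of two that is at most $D(n,\kappa)/4$. Then each frozen vector has a block, and \eqref{eq:volume} gives (i). Since $D(n,\kappa)\ge(\kappa/n)^n\ge(\sqrt k/2)^n$, we get $m\gtrsim d\log k$, which is (ii). Finally, $8T_0\le2k/5+8\le k$, which gives (iii).

\emph{Case II.} Let $\mu=\min\{d,k\}\ge\sqrt k$. Both $d$ and $k$ are now large, so $n\ge d/2$, $r\gtrsim d$ and $h\ge n/2$. Let $q$ be the largest power of two that is at most $\sqrt\mu/8$. Then $m\gtrsim\log k$, which gives (ii). Property (iii) follows from $q\ge2$ and $T_0\le T\le2k/\sqrt\mu$.

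For (i), put $\xi=\kappa n/(\kappa+n)$, so that $\mu/4\le\xi\le\mu$. By the second product in \eqref{eq:tail} and the bound $T-1\ge k/(2\sqrt\mu)$,
\[
\Pr[\alpha_j\ge T\text{ for some }j]\le n\Bigl(\frac\kappa{\kappa+n}\Bigr)^T=\xi\Bigl(1-\frac\xi\kappa\Bigr)^{T-1}\le\mu e^{-\sqrt\mu/8}.
\]
Also,
\[
\Pr[a=0]=\prod_{j=n-h+1}^n\frac j{j+\kappa}\le\Bigl(1-\frac\xi n\Bigr)^h\le e^{-\mu/8}.
\]
So at least half of the points $\alpha$ lie in $[T]^n$ and have $a\ne0$, and hence have $|u''|<\kappa$. Thus the frozen vectors with $|u''|<\kappa$ have at least $sT_0^\nu D(n,\kappa)/2$ slots in total. Each of them has at least $h\ge q$ slots, namely the pairs $(e_j,0)$, so at least half of its slots are used. Together with \eqref{eq:volume}, this proves (i).
\end{proof}

\end{document}
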